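\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}

\title{A Mean-Value Proof of the Response Time Bounds for the
Exponential $(n,k)$ Fork-join System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joshi, Liu and Soljanin gave upper and lower bounds on the mean download
time from coded storage, modeled as an $(n,k)$ fork-join system with
Poisson arrivals and i.i.d.\ exponential service times. We prove both
bounds by following one job through the system. The only queueing formulas
we use are Little's law and the fact that Poisson arrivals see time
averages. No second queueing system is constructed, and no stationary
distribution is computed. The proof covers all $1\le k\le n$. It gives the
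upper bound under its original load condition, and the lower bound whenever
the system is stable.
\end{abstract}

\section{Introduction}

A file stored on $n$ disks with an $(n,k)$ maximum distance separable code
can be recovered from any $k$ of them. A user can therefore query every
disk and stop at the $k$th reply. When many users do this, their requests
queue at the disks. The queues are dependent because they share arrivals
and cancellations, so the mean download time is hard to compute. The main
result of Joshi, Liu and Soljanin \cite[Theorems 1 and 2]{JLS} places it
between two explicit expressions when arrivals are Poisson and service
times are exponential. This paper gives a direct proof of that result.

\subsection{Previous Work}

The upper bound is obtained in \cite{JLS} by comparison with a slower
system, the split-merge queue, whose mean response time is given by the
Pollaczek--Khinchin formula. The lower bound extends one of Varki, Merchant
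and Chen \cite{VMC} for $k=n$. The argument in \cite{JLS} divides the life
of a job into $k$ stages and bounds the mean length of each from below by
an M/M/1 response time. This step is not valid for individual stages
(Remark~\ref{rem:stage}), although the sum of the bounds is correct.

Parag, Bura and Chamberland \cite{PBC} and Badita, Parag and Chamberland
\cite{BPC} represent the stages as a tandem of queues with pooled servers.
This leads to a valid proof of the lower bound. One derives the
state-dependent rates of the tandem, shows that raising each rate to its
maximum gives a stochastically faster network, and evaluates that network
by its product-form distribution. Gao, Iravani and Perry \cite{GIP}
establish the stability region, in a setting that also allows unequal
servers, by a sample-path comparison.

\subsection{Our Contributions}

We dispense with both comparison systems, and hence with the dominance
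arguments, the Pollaczek--Khinchin formula and the product form. In their
place we use three linear relations between the time a job spends in each
stage and the number of jobs it finds there. Little's law turns the numbers
into times, and a few lines of algebra give the upper bound and, for $k<n$,
the lower bound. For $k=n$ the lower bound comes from one more linear
relation, which follows from the symmetry of the disks. We treat the
exponential model only; the extensions in \cite{JLS} to other service
distributions are not considered.

The stages are those of \cite{VMC,JLS}. Combining Little's law with what an
arrival sees is the classical mean-value method \cite{HB}, which Varki
\cite{Varki} applied to closed fork-join networks. Our contribution is a
set of relations for which this method yields both bounds in full.

Section~\ref{sec:prelim} fixes notation and states the tools.
Section~\ref{sec:fj} defines the model, proves the bounds, and notes a
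consequence for the choice between coding and replication.
Section~\ref{sec:concl} concludes.

\section{Preliminary Concepts}
\label{sec:prelim}

\subsection{Harmonic Sums}

Fix $1\le k\le n$ and put $c=n-k+1$. A sum over $i$ without limits runs
from $c$ to $n$. Define
\[
s=\sum_i\frac1i,\qquad v=\sum_i\frac1{i^2},\qquad
s_i=\sum_{l=c}^{i}\frac1l .
\]
In the notation of \cite{JLS}, $s=H_n-H_{n-k}$ and
$v=H_{n^2}-H_{(n-k)^2}$. Expanding $s^2$ gives
\begin{equation}
\sum_i\frac{s_i}{i}=\frac{s^2+v}{2}. \label{eq:square}
\end{equation}

\subsection{Role of Little's Law}

Consider a positive recurrent Markovian queueing system in steady state,
with Poisson arrivals, and a condition that a job may satisfy during part
of its stay. By Little's law \cite{Little}, the time-average number of jobs
in this condition equals the arrival rate times the mean time a job spends
in it. Poisson arrivals see time averages \cite{Wolff}, so
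\begin{equation}
\text{mean number found by an arrival}
=\text{arrival rate}\times\text{mean time spent}. \label{eq:little}
\end{equation}

\section{The $(n,k)$ Fork-join System}
\label{sec:fj}

\subsection{System Model}

\begin{defn}[Exponential $(n,k)$ fork-join system \cite{JLS}]
Jobs arrive in a Poisson process of rate $\lambda>0$. Each job places one
task at each of $n$ first-come first-served nodes. Service times are
exponential with rate $\mu'$, independent of one another and of the
arrivals. A job leaves when $k$ of its tasks are complete, and its other
tasks are cancelled at that instant.
\end{defn}

Let $\rho=\lambda/\mu'$, and let $T_{(n,k)}$ be the steady-state mean time
from the arrival of a job to its departure. In the proofs we choose the
unit of time so that $\mu'=1$. The arrival rate is then $\rho$, and we
write $T$ for the mean response time in this unit.

Jobs leave in order of arrival, because a node that has served a job has
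also served every older job still present. Thus each queue holds the tasks
of the most recent arrivals, and the queue lengths form an irreducible
Markov chain on the states reachable from the empty one (see also
\cite{GIP}). The system is \emph{stable} if this chain is positive
recurrent.

A job is at \emph{level} $i$ when $i$ of its tasks are unfinished; this is
stage $n-i$ in \cite{JLS}. Every job passes through the levels
$n,n-1,\dots,c$. At level $i$ it needs $d_i=i-c+1$ more completions. Since
$d_i/i=1-(n-k)/i$ is nondecreasing in $i$,
\begin{equation}
\frac1c\le\frac{d_i}{i}\le\frac kn . \label{eq:d}
\end{equation}

\begin{lem}[Relations for a Tagged Job]
\label{lem:tag}
Let $\mu'=1$. Suppose a job arrives to a state with $x_i$ jobs at level
$i$, and let $t_i$ be the expected time it spends at level $i$, for
$c\le i\le n$. Then
\begin{align}
t_i&\ge 1/i, \label{eq:A}\\
\sum_i t_i&\le s+\sum_i s_i x_i, \label{eq:B}\\
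\sum_i i\,t_i&=k+\sum_i d_i x_i. \label{eq:C}
\end{align}
\end{lem}

\begin{proof}
A job at level $i$ is served by at most $i$ nodes, which gives
\eqref{eq:A}.

The oldest job in the system has all its unfinished tasks in service. So a
job now at level $i$ will be the oldest for an expected time of at most
$1/i+\dots+1/c=s_i$. The stay of the tagged job consists of one such period
for each job it finds, followed by its own. This gives \eqref{eq:B}.

Now count the task completions of the tagged job and of older jobs during
this stay. There are exactly $k+\sum_i d_ix_i$. While the tagged job is at
level $i$ they occur at rate exactly $i$: the $i$ nodes holding its
unfinished tasks are working on it or on older jobs, and the other nodes
have finished with all of these. Equating the count with the expected
integral of the rate gives \eqref{eq:C}.
\end{proof}

The relations are linear, so they survive averaging over the state found.
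The next lemma is needed only to ensure that the steady-state averages
exist and are finite. The stability criterion is known \cite{JLS,GIP}; we
include a proof to be self-contained.

\begin{lem}[Stability]
\label{lem:stab}
The system is stable if and only if $\rho<n/k$, and then
$T_{(n,k)}<\infty$.
\end{lem}

\begin{proof}
A stable system completes tasks at rate $k\rho$ and is empty with positive
probability, so $k\rho<n$.

Conversely, let $k\rho<n$. Start empty, and average $x_i$ and $t_i$ over
the arrivals in $[0,h]$, that is, take the expected sum and divide by
$\rho h$. As arrivals are Poisson, $x_i$ becomes the expected time-average
population of level $i$ on $[0,h]$. It is finite, and so is $t_i$ by
\eqref{eq:C}. Only these arrivals are present during $[0,h]$, so
$x_i\le\rho t_i$. Now \eqref{eq:C} and \eqref{eq:d} give
$(1-k\rho/n)\sum_i i\,t_i\le k$. Hence the average population $\sum_i x_i$
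is bounded uniformly in $h$. The chain is therefore positive recurrent,
since otherwise the fraction of time it spends in any finite set would tend
to zero. Its stationary mean population is finite by Fatou's lemma, and
$T<\infty$ by Little's law.
\end{proof}

\subsection{Bounds on the Mean Response Time}

From now on $x_i$ and $t_i$ are steady-state means. Let $w_i=t_i-1/i$ be
the excess time at level $i$, and let $W=\sum_i w_i$. By \eqref{eq:A} and
\eqref{eq:little},
\begin{equation}
T=s+W,\qquad w_i\ge0,\qquad x_i=\rho\Bigl(\frac1i+w_i\Bigr).
\label{eq:sub}
\end{equation}

\begin{thm}[Upper Bound {\cite[Theorem 1]{JLS}}]
\label{thm:up}
If $\rho s<1$, the exponential $(n,k)$ fork-join system is stable and
\[
T_{(n,k)}\le\frac{s}{\mu'}+\frac{\lambda\,(s^2+v)}{2\mu'^2(1-\rho s)} .
\]
\end{thm}

\begin{proof}
Since $s\ge k/n$, Lemma~\ref{lem:stab} applies. Substitute \eqref{eq:sub}
in \eqref{eq:B}, and use \eqref{eq:square} and $s_i\le s$:
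\[
W\le\rho\sum_i\frac{s_i}{i}+\rho\sum_i s_iw_i
\le\rho\,\frac{s^2+v}{2}+\rho sW .
\]
Solving for $W$ gives the bound.
\end{proof}

\begin{thm}[Lower Bound {\cite[Theorem 2]{JLS}}]
\label{thm:low}
If the exponential $(n,k)$ fork-join system is stable, then
\[
T_{(n,k)}\ge\sum_i\frac1{i\mu'-\lambda}
=\frac1{\mu'}\Bigl[s+\rho\sum_i\frac1{i(i-\rho)}\Bigr].
\]
\end{thm}

The last sum is written $H_{n(n-\rho)}-H_{(n-k)(n-k-\rho)}$ in \cite{JLS}.
Its denominators are positive because $\rho<n/k\le c$.

\begin{proof}
\emph{Case $k<n$.} Substitute \eqref{eq:sub} in \eqref{eq:C}. By
\eqref{eq:d} we have $i-\rho d_i\le i(1-\rho/c)\le n(1-\rho/c)$, so
\begin{equation}
\rho\sum_i\frac{d_i}{i}=\sum_i(i-\rho d_i)\,w_i
\le n\Bigl(1-\frac\rho c\Bigr)W. \label{eq:work}
\end{equation}
To estimate the left side, note that $c\ge2$. Hence for $c\le l\le n$,
\[
\sum_{i=c}^{l-1}\frac1{i^2}\le\sum_{i=c}^{l-1}\frac{c}{i(i+1)}
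=\frac{l-c}{l}.
\]
Summing over $l$ gives $\sum_i(n-i)/i^2\le\sum_i(i-c)/i$, and adding $s$ to
both sides gives $nv\le\sum_i d_i/i$. Thus \eqref{eq:work} yields
\begin{equation}
W\ge\frac{\rho v}{1-\rho/c}\ge\sum_i\frac{\rho}{i^2(1-\rho/i)},
\label{eq:better}
\end{equation}
which is the claim.

\emph{Case $k=n$.} Here no task is cancelled. Let $Y_l$ be the time from
the arrival of the tagged job until nodes $1,\dots,l$ have all served it,
with $Y_0=0$, and put $a_l=\E[Y_l-Y_{l-1}]$. Since $T=a_1+\dots+a_n$, it
suffices to show that $a_l\ge1/(l-\rho)$.

Let $Q_j$ be the number of tasks the job finds at node $j$, and let
$q=\max_{j<l}Q_j$, with $q=0$ if $l=1$. The job finds $Z=(Q_l-q)^+$ jobs
that have been served by all of the nodes $1,\dots,l-1$ but not by node
$l$. It spends time $Y_l-Y_{l-1}$ in this condition itself, so
$\E[Z]=\rho a_l$ by \eqref{eq:little}.

Let $K$ be the number of tasks of the tagged job or of older jobs left at
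node $l$ at time $Y_{l-1}$. Service is memoryless, so $a_l=\E[K]$. We have
$K\ge1$ exactly when node $l$ is the last of the nodes $1,\dots,l$ to serve
the job. By symmetry this has probability $1/l$.

Regard each node as completing a task, if it has one, at each tick of its
own unit-rate Poisson clock. Let $B$ be the event that clock $l$ is the
last of the clocks $1,\dots,l$ to make $q+1$ ticks after the arrival.
Whatever state the job finds, $B$ has probability $1/l$. Each node $j<l$
serves the job within $q+1$ ticks, so on $B$ clock $l$ has made at most $q$
ticks by time $Y_{l-1}$. Then $K\ge Q_l+1-q$, and hence $(K-1)^+\ge Z$.
Therefore
\[
a_l=\Pr(K\ge1)+\E[(K-1)^+]\ge\frac1l+\frac{\E[Z]}{l}
=\frac{1+\rho a_l}{l},
\]
that is, $a_l\ge1/(l-\rho)$.
\end{proof}

\begin{rem}
\label{rem:stage}
The argument in \cite{JLS} asserts that $t_i\ge1/(i-\rho)$ at every level.
This fails already for $n=k=2$. There each node is an M/M/1 queue, and
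$T=(12-\rho)/(8(1-\rho))$ for $\rho<1$ by Nelson and Tantawi \cite{NT}. If
$R_1,R_2$ are the response times of the two tasks of a job, then
\[
t_1=\E|R_1-R_2|=2T-\frac{2}{1-\rho}=\frac{1-\rho/4}{1-\rho}
<\frac1{1-\rho}
\]
for all $0<\rho<1$. So Theorem~\ref{thm:low} cannot be proved by matching
its terms with the levels.
\end{rem}

\subsection{Download Time vs.\ Storage Space Trade-off}

In the storage model of \cite{JLS}, each disk holds a fraction $1/k$ of the
file. The total storage is $n/k$, and $\mu'=k\mu$, where $\mu$ is the rate
of reading a whole file. The system is stable when $\lambda<n\mu$, whatever
$k$ is. Relation \eqref{eq:C} determines exactly when a code is faster than
full replication ($k=1$) on the same disks.

\begin{corr}
In the exponential model with $\mu'=k\mu$ and $\lambda<n\mu$, we have
$T_{(n,1)}=1/(n\mu-\lambda)$. For $2\le k\le n$, the difference
$T_{(n,k)}-T_{(n,1)}$ has the sign of $k\mu-\lambda$, and it vanishes when
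$\lambda=k\mu$.
\end{corr}

\begin{proof}
With $x_i=\rho t_i$ and $d_i=k-(n-i)$, relation \eqref{eq:C} reads
\[
(n-k\rho)\,T=k+(1-\rho)\sum_i(n-i)\,t_i .
\]
The sum is zero for $k=1$ and positive for $k\ge2$. Divide by
$\mu'(n-k\rho)=k(n\mu-\lambda)$.
\end{proof}

The value of $T_{(n,1)}$ is that of \cite[Corollary 1]{JLS}.

\section{Concluding Remarks}
\label{sec:concl}

\subsection{Major Implications}

In the exponential model, both bounds of \cite{JLS} follow from
first-moment relations in the fork-join system itself. The count of
completions \eqref{eq:C} does most of the work. It gives the stability
region, the comparison with replication, and the lower bound for $k<n$. For
$1<k<n$, the first inequality in \eqref{eq:better} is strictly stronger
than Theorem~\ref{thm:low}.

\subsection{Future Perspectives}

In deriving the bounds from \eqref{eq:B} and \eqref{eq:C}, we used nothing
about the individual excess times except $w_i\ge0$. Information on how the
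excess is spread over the levels could sharpen both bounds. For other
service distributions the completion rate is no longer determined by the
level, so Lemma~\ref{lem:tag} would need a substitute.

\end{document}
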